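# The exact competitive ratio of SPT for total stretch on single and identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with real processing times in $[1,\Delta]$ arrive over time and must be scheduled without preemption on $m$ identical machines. The stretch of a job is its flow time divided by its processing time. We show that, for every $m\ge1$ and $\Delta>1$, the competitive ratio of the Shortest Processing Time rule (SPT) for total stretch is exactly
$$\max\Big\{1+\frac{m-1}{m}\Delta,\ \frac{m(\Delta+1)}{m+1/\Delta}\Big\}.$$
On one machine this equals $\Delta$, and no deterministic online algorithm does better. On $m\ge2$ machines it tends to $2-1/m$ as $\Delta$ decreases to $1$, although SPT is optimal for $\Delta=1$. This disproves a bound stated by Srivastav and Trystram. We also determine the exact ratio of SPT for total flow time, and show that its weighted version has ratio exactly $\Delta+1$ for weighted flow time, for every $m$.

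## 1 Introduction

We study the online non-preemptive scheduling of $n$ jobs on $m$ identical machines. Job $j$ becomes known at its release date $r_j$ and has a processing time $p_j\in[1,\Delta]$. If it completes at time $C_j$, its flow time is $F_j=C_j-r_j$ and its stretch [1] is $s_j=F_j/p_j$. The problems of minimizing total stretch are written $1|r_j|\sum s_j$ and $Pm|r_j|\sum s_j$.

Srivastav and Trystram [2] state that SPT is $(\Delta-\frac1\Delta+1)$-competitive on one machine and $(\Delta-\frac1\Delta+\frac32-\frac1{2m})$-competitive on $m$ machines. The first bound tends to $1$ as $\Delta\to1$. The second does not, even though SPT is optimal on any number of machines when all jobs have the same size. Is the extra term an artefact of the analysis, or does SPT really pay for parallelism on jobs of almost equal size? We answer this by computing the ratio for all $m$ and $\Delta$. The price is real, and as $\Delta\to1$ it is twice what the bound of [2] allows.

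### 1.1 Related works

With preemption, Muthukrishnan et al. [3] showed that Shortest Remaining Processing Time is $O(1)$-competitive for total stretch. Without preemption, Bunde [4] proved that SPT has the optimal deterministic ratio $\frac{\Delta+1}2$ for total flow time on one machine. Tao and Liu [5] gave the bounds $\Delta+1$ on one machine and $\Delta+\frac32-\frac1{2m}$ on $m$ machines for Weighted Shortest Processing Time (WSPT) and weighted flow time. These also apply to SPT for stretch and for flow time.

Two recent papers concern total flow time on parallel machines, measured against a preemptive optimum. A result of Li [6] on multitask jobs specializes to the ratio $\Delta+\ln\Delta+1$ for SPT. Geng et al. [7, proof of Lemma 2] showed that SPT exceeds the optimum by at most $2np_{\max}$. We know of no earlier exact ratio for these objectives when $m\ge2$.

We use several standard tools. Mean busy times and decomposition into priority levels are used as in Goemans et al. [8]. Comparison with one machine of speed $m$ goes back to Eastman et al. [9] and is also used in [2,10]. The time shift in Corollary 1 is close to [7, Lemma 3]. Ending a lower-bound instance with a long stream of short jobs is also standard, see [4].

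### 1.2 Contributions

For $0\le\alpha\le1$, consider the objective $\sum F_j/p_j^{\alpha}$. It is total stretch for $\alpha=1$ and total flow time for $\alpha=0$. Our main result, Theorem 2, is that for all $m\ge1$ and $\Delta>1$ the ratio of SPT is exactly
$$R_\alpha(m,\Delta)=\max\Big\{1+\frac{m-1}{m}\Delta,\ \frac{m(\Delta+1)}{m+\Delta^{-\alpha}}\Big\}.$$
The upper bound holds even against schedules with preemption and migration. The lower bound uses neither.

- For stretch on one machine, the ratio is $\Delta$. This improves on [2] and is optimal among deterministic algorithms.
- The parallel bound of [2] fails for every $m\ge2$ when $\Delta>1$ is close to $1$. For $m=2$ and $\Delta=1.1$, it is below $1.45$, whereas the ratio is $1.55$. It also fails for every $\Delta\in(1,2)$ when $m$ is large.
- For flow time, the formula extends Bunde's exact ratio for SPT to every $m$. We also lower the additive bound of [7] to $np_{\max}-\frac1m\sum p_j$, which is tight.

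A separate argument shows that WSPT has ratio exactly $\Delta+1$ for every $m$. This removes the dependence on $m$ from the bound of [5].

The upper bound rests on an intermediate schedule of speed $m$ and on a potential attached to each pair of machines. The lower bound shows that arbitrarily small differences in size can put SPT almost $(m-1)\Delta$ units of work behind the optimum.

Section 2 fixes the notation. Section 3 treats a single machine, Section 4 parallel machines, and Section 5 arbitrary weights. Section 6 concludes.

## 2 Preliminaries

Whenever a machine is free and some released job is waiting, SPT starts a shortest waiting job. A job released at time $t$ is available at $t$, and ties are broken arbitrarily. The *competitive ratio* is the supremum, over all instances with $p_j\in[1,\Delta]$, of the algorithm's cost divided by the least cost of an offline non-preemptive schedule.

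We write $w_j=p_j^{-\alpha}$, $\mu=\frac{m-1}m$, $x^+=\max\{x,0\}$ and $p(G)=\sum_{j\in G}p_j$. The jobs $J=\{1,\dots,n\}$ are numbered in the order in which SPT starts them, at times $S_1\le\dots\le S_n$. Starred quantities refer to an arbitrary *reference schedule* on the same machines. In the upper bounds of Sections 3 and 4, it may preempt and migrate jobs.

Let $u_j^*(t)$ be the work done on $j$ by time $t$ in the reference schedule, and let $u_G^*=\sum_{j\in G}u_j^*$. The *mean busy time* $M_j^*=\frac1{p_j}\int t\,du_j^*(t)$ satisfies $M_j^*\le C_j^*-p_j/2$. If $u_j$ is another work profile of job $j$, with mean busy time $M_j$, then
$$\int_{\mathbb R}\big(u_j^*(t)-u_j(t)\big)\,dt=p_j(M_j-M_j^*).\tag{1}$$

Put $\rho(z)=z^{-1-\alpha}$, so that $w_j=p_j\rho(p_j)$, and let $H_z=\{j:p_j\le z\}$. For any real numbers $d_j$,
$$\sum_jw_jd_j=\rho(\Delta)\sum_{j\in J}p_jd_j+\int_1^\Delta|\rho'(z)|\sum_{j\in H_z}p_jd_j\,dz.\tag{2}$$
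Below, $H$ denotes any of the sets $H_z$, and $L=J\setminus H$.

**Definition 1.** Job $j$ is *fresh* if $r_i\ge S_j$ for all $i\ge j$. A *run* of a set $X\subseteq J$ is a maximal set of consecutively numbered jobs of $X$ in which no job, except possibly the first, is fresh.

Job $1$ is fresh, and every fresh job starts at its release date. The runs of $X$ partition $X$. A run of $H$ begins with a fresh job or directly follows a job of $L$.

**Observation 1.**
(a) *If $j$ is not fresh, all machines are busy just before $S_j$, and hence throughout $[S_{j-1},S_j)$.*
(b) *If $b\in L$, $j\in H$ and $b<j$, then $r_j>S_b$.*

In (a), some job is waiting just before $S_j$, and no job starts in $(S_{j-1},S_j)$. In (b), SPT would otherwise have preferred $j$ to $b$.

## 3 Analysis of $1|r_j|\sum s_j$

Let $m=1$ and $\alpha=1$. Let $u_j$ be the work profile of $j$ under SPT, and put $d_j=S_j+p_j/2-M_j^*$. Then $C_j-C_j^*\le d_j$. We bound each level of (2) in two ways and then mix the bounds.

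**Lemma 1.** *We have*
$$\sum_{j\in J}p_jd_j\le0,\qquad \sum_{j\in H}p_jd_j\le\Delta\,p(H),\qquad \sum_{j\in H}p_jd_j\le\sum_{j\in L}p_j(F_j^*-p_j).$$

*Proof.* SPT executes a run $G$ without a gap. If its first job $f$ is fresh, then $u_G\ge u_G^*$. This holds for all runs of $J$, so (1) gives the first inequality.

If $G$ is a run of $H$ and $f$ is not fresh, then all jobs of $G$ are released after $S_{f-1}\ge S_f-\Delta$. Thus $u_G(t+\Delta)\ge u_G^*(t)$ for every run of $H$. Integrating gives the second inequality.

The third follows from the first, because $-d_j\le F_j^*-p_j$. ∎

**Theorem 1.** *On one machine, the competitive ratio of SPT for total stretch is exactly $\Delta$. No deterministic online non-preemptive algorithm has a smaller ratio.*

*Proof.* Combine the last two bounds of Lemma 1 with coefficients $\frac\Delta{\Delta+1}$ and $\frac1{\Delta+1}$. By (2),
$$\sum_j(s_j-s_j^*)\le\sum_j\frac{\Delta^2/p_j-p_j+(p_j^2-1)(s_j^*-1)}{\Delta+1}\le(\Delta-1)\sum_js_j^*.$$

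For the lower bound, release a job of size $\Delta$ at time $0$. If the algorithm starts it at time $t$, release unit jobs at times $t+\varepsilon+i$ for $0\le i<N$. The algorithm pays at least $N(\Delta+1-\varepsilon)$. Running the long job last costs $N(1+1/\Delta)+O(1)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## 4 Analysis for $Pm|r_j|\sum s_j$

Now let $m\ge1$, $\Delta>1$ and $0\le\alpha\le1$. On several machines, SPT can fall behind the reference schedule in total work, so Lemma 1 fails. Section 4.1 defines an intermediate schedule that is never behind. We compare it with the reference schedule in Section 4.2 and with SPT in Section 4.3. Section 4.4 gives matching instances.

### 4.1 Intermediate schedule ADV

For each of the $m-1$ machines $k$ that do not run job $j$, let $q_{jk}\in[0,\Delta]$ be the work remaining on $k$ at time $S_j$ from jobs numbered below $j$. Sums over $k$ involving $q_{jk}$ range over these machines. Put
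$$\sigma_j=S_j-\frac1m\sum_k(\Delta-q_{jk}),\qquad x_j=\Big(p_j-\sum_k(\Delta-q_{jk})\Big)^+.$$
Then $0\le x_j\le p_j$, and
$$\sigma_j+p_j/m\le S_j+x_j/m,\quad\text{with equality if }x_j>0.\tag{3}$$

**Definition 2.** Let $\tau_j=S_j$ if $j$ is fresh, and $\tau_j=\sigma_j$ otherwise. The *advanced schedule* ADV processes $j$ at speed $m$ during $[\tau_j,\tau_j+p_j/m]$. We write $u_j$ for this work profile and put $d_j=\tau_j+\frac{p_j}{2m}-M_j^*$.

ADV is only an accounting device: its jobs may overlap or start before their release. Note that $\sigma_j\le\tau_j\le S_j$.

**Proposition 1.** *We have $\sigma_{j+1}\ge\sigma_j+p_j/m$, with equality if $j+1$ is not fresh.*

*Proof.* Let $h_j=\sum_kq_{jk}$, so that $\sigma_j=S_j+h_j/m-\mu\Delta$. The work done by SPT during $[S_j,S_{j+1})$ is $h_j+p_j-h_{j+1}$. It is at most $m(S_{j+1}-S_j)$. By Observation 1(a), equality holds if $j+1$ is not fresh. ∎

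**Lemma 2.** *Let $G$ be a run of any set, with first job $f$. If $f$ is fresh, then $u_G\ge u_G^*$. Otherwise, with $b=f-1$,*
$$u_G(t)\ge\min\big\{p(G),\,(m(t-S_b)-x_b)^+\big\}.$$

*Proof.* By Proposition 1, $\tau_j\le\tau_f+(p_f+\dots+p_{j-1})/m$ for $j\in G$. Hence $u_G(t)\ge\min\{p(G),m(t-\tau_f)^+\}$. If $f$ is fresh, no job of $G$ is released before $\tau_f=S_f$, so this minimum is at least $u_G^*(t)$. Otherwise $\tau_f=\sigma_b+p_b/m$, and we apply (3). ∎

### 4.2 ADV versus the reference schedule

**Corollary 1.** *For every initial segment $K=\{1,\dots,i\}$ we have $u_K\ge u_K^*$. Moreover,*
$$\sum_{j\in J}p_jd_j\le0\qquad\text{and}\qquad\sum_{j\in H}p_jd_j\le\frac\Delta m\,p(H).$$

*Proof.* Every run of $K$ begins with a fresh job. With (1), this gives the first two claims. If a run $G$ of $H$ does not begin with a fresh job, it follows some $b\in L$, and its jobs are released after $S_b$. Since $x_b\le\Delta$, Lemma 2 gives $u_G(t+\Delta/m)\ge u_G^*(t)$ for every run of $H$. Integrate and apply (1). ∎

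The second bound on a level charges its delay to the longer jobs.

**Lemma 3.**
$$\sum_{j\in H}p_jd_j\le\sum_{b\in L}\Big(p_b(F_b^*-p_b)+\frac\mu2x_b^2\Big).$$

*Proof.* By (1), the left side is $\int e(t)\,dt$, where $e=u_H^*-u_H$. Let $V(t)$ be the work remaining at time $t$, in the reference schedule, on released jobs of $L$.

For $b\in L$, let $I_b=[S_b,S_{b'})$, where $b'$ is the next job of $L$ and $S_{b'}=\infty$ if there is none. For $t\in I_b$, put $g(t)=(x_b-m(t-S_b))^+$, and let $\ell(t)$ be the work that the reference schedule does on $L$ during $[S_b,t]$.

Fix $t$. Let $K$ consist of the jobs numbered below the first job of $L$ that starts after $t$, with $K=J$ if there is none. By Observation 1(b), no job of $H\setminus K$ has been released by time $t$. Corollary 1 therefore gives
$$e(t)\le u^*_{H\cap K}(t)-u_{H\cap K}(t)\le u_{L\cap K}(t)-u^*_{L\cap K}(t).\tag{4}$$
If $t$ lies in no $I_b$, then $L\cap K=\emptyset$ and $e(t)\le0$. For $t\in I_b$, we claim that
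$$e(t)+g(t)\le\min\big\{V(t),\,(x_b-\ell(t))^+\big\}.\tag{5}$$

*First bound.* All jobs of $L\cap K$ are released by time $t$, and $b$ is one of them. So the right side of (4) is at most $V(t)-(p_b-u_b(t))$. If $x_b>0$, then by (3) ADV finishes $b$ no earlier than $S_b+x_b/m$. Since $x_b\le p_b$, we get $p_b-u_b(t)\ge g(t)$. This is also true if $x_b=0$.

*Second bound.* Every job $j<b$ satisfies $u_j(t)\ge u_j^*(t)$. Indeed, if $j$ is fresh, ADV starts it at its release date. Otherwise ADV finishes it at time $\sigma_j+p_j/m\le\sigma_b\le t$.

The jobs of $K$ numbered above $b$ form runs of $H$. By Lemma 2, runs beginning with a fresh job contribute at most $0$ to $e(t)$. There is at most one other run $G$, and it directly follows $b$. Put $y=m(t-S_b)$, and note that $\ell(t)\le y$. The jobs of $G$ are released after $S_b$, so $u_G^*(t)\le\min\{p(G),y-\ell(t)\}$. Lemma 2 now gives
$$e(t)\le\big(y-\ell(t)-(y-x_b)^+\big)^+=\big(\min\{y,x_b\}-\ell(t)\big)^+.$$
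Adding $g(t)=(x_b-y)^+$ proves (5).

*Integration.* At times when the reference schedule processes some job of $L$, the function $\ell$ grows at rate at least $1$. By the second bound, these times contribute at most $x_b^2/2$ to $\int_{I_b}(e+g)$.

At all other times, every released unfinished job of $L$ is waiting in the reference schedule. By the first bound, these times contribute at most $\sum_{b\in L}p_b(F_b^*-p_b)$ over all the intervals together.

Finally, if $x_b>0$ and $b'$ exists, then $S_{b'}\ge\sigma_{b'}\ge\sigma_b+p_b/m=S_b+x_b/m$. Hence $\int_{I_b}g=x_b^2/(2m)$ in all cases. Subtracting these integrals proves the lemma. ∎

### 4.3 SPT versus ADV

Let $\chi_j=0$ if $j$ is fresh, and $\chi_j=1$ otherwise. From $C_j^*\ge M_j^*+p_j/2$ we obtain
$$F_j-F_j^*\le d_j+\frac1m\sum_k\Big(\chi_j(\Delta-q_{jk})+\frac{p_j}2\Big).\tag{6}$$
Also, $x_j\le(p_j+q_{jk}-\Delta)^+$ for each $k$, so
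$$\mu x_j^2\le\frac1m\sum_k\big((p_j+q_{jk}-\Delta)^+\big)^2.\tag{7}$$
Each summand in (6) and (7) involves only two machines. We can therefore amortize these terms one pair of machines at a time.

Call $\eta\in[0,1]$ *admissible* if $\eta(\Delta^{1+\alpha}-1)\le\Delta$. For $p\in[1,\Delta]$, $q\in[0,\Delta]$ and $\chi\in\{0,1\}$, define
$$\kappa_\chi(p,q)=p^{-\alpha}\Big(\chi(\Delta-q)+\frac p2-\Delta p\Big)+\frac\eta2\big(1-\rho(p)\big)\big((p+q-\Delta)^+\big)^2.$$
With $\theta=(\Delta+2)/4$, define the potentials
$$\Phi_1(q)=\frac{(q-\theta)^2}\Delta,\qquad\Phi_0(q)=\frac{((q-\theta)^+)^2}\Delta.$$

**Lemma 4.** *If $\eta$ is admissible, then $\kappa_\chi(p,q)\le\Phi_\chi(q)-\Phi_1(|p-q|)$.*

*Proof.* Convexity reduces the claim to $q=0$ and $q=\Delta$. The calculation is in Appendix A. ∎

**Lemma 5.** *If $\eta$ is admissible, then $\sum_j\sum_k\kappa_{\chi_j}(p_j,q_{jk})\le0$.*

*Proof.* Fix two machines and list the jobs they run in increasing order of number. Associate with each listed job $j$ the triple $(p,q,\chi)=(p_j,q_{jk},\chi_j)$, where $k$ is the other machine of the pair. The first job has $q=0$, and it is fresh by Observation 1(a). Its potential is thus $\Phi_0(0)=0$.

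Let $j'$, with triple $(p',q',\chi')$, follow $j$ in the list. Then
$$S_{j'}\ge S_j+\min\{p,q\},\qquad q'=\big(S_j+\max\{p,q\}-S_{j'}\big)^+\le|p-q|.$$
If the first inequality is strict, one of the two machines is idle just before $S_{j'}$, so $j'$ is fresh. Hence $\chi'=1$ implies $q'=|p-q|$. Since $\Phi_0$ is nondecreasing and $\Phi_0\le\Phi_1$, in both cases
$$\Phi_{\chi'}(q')\le\Phi_1(|p-q|).$$
The bounds of Lemma 4 therefore telescope along the list. Their sum is at most $0$ because $\Phi_1\ge0$. Now sum over all pairs of machines. ∎

**Proposition 2.** *Let $\delta=\Delta^{-1-\alpha}$. For every admissible $\eta$,*
$$\sum_jw_j(F_j-F_j^*)\le\Big(\mu\Delta+(1-\eta)(1-\delta)\frac\Delta m\Big)\sum_jw_jp_j+\eta\Big(\frac1\delta-1\Big)\sum_jw_j(F_j^*-p_j).$$

*Proof.* In (2), bound each level by $1-\eta$ times the bound of Corollary 1 plus $\eta$ times the bound of Lemma 3. This gives
$$\sum_jw_jd_j\le\sum_j\Big[(1-\eta)\frac\Delta m(w_j-\delta p_j)+\eta\big(1-\rho(p_j)\big)\Big(p_j(F_j^*-p_j)+\frac\mu2x_j^2\Big)\Big].\tag{8}$$
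Multiply (6) by $w_j$, sum over $j$, and substitute (8) and (7). The terms summed over $k$ add up to
$$\frac1m\sum_j\sum_k\big(\kappa_{\chi_j}(p_j,q_{jk})+\Delta w_jp_j\big),$$
which is at most $\mu\Delta\sum_jw_jp_j$ by Lemma 5. For the remaining terms, use
$$w_j-\delta p_j\le1-\delta\le(1-\delta)w_jp_j,\qquad\big(1-\rho(p_j)\big)p_j=w_j(p_j^{1+\alpha}-1)\le w_j(1/\delta-1).\qquad∎$$

### 4.4 Worst-case instances

Say that an instance has *lag $c$ at time $t$* if both of the following hold:

- Some non-preemptive schedule completes all jobs by time $t$.
- SPT starts all jobs before $t$. From $t$ on, one of its machines is free, and the other $m-1$ are busy exactly until $t+c$.

The empty instance has lag $0$ at time $0$.

**Lemma 6.** *Let $m\ge2$ and $\Delta>1$. There are instances whose lag is arbitrarily close to $\Delta$.*

*Proof.* Take an instance with lag $c<\Delta$ at time $t$. We extend it to one with lag $c'=\mu c+\Delta/m$. Since $\Delta-c'=\mu(\Delta-c)$, repeating the step proves the lemma.

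Let $a=(0,c,\dots,c)$. For a large number $P$, put
$$y=\frac Pm+\mu c,\qquad\ell_1=\frac{P-\Delta}m+\Delta,\qquad\ell_2=\dots=\ell_m=\frac{P-\Delta}m.$$
Both $\sum_i(y-a_i)$ and $\sum_k\ell_k$ equal $P$. So the $m\times m$ matrix $\pi_{ik}=(y-a_i)\ell_k/P$ has row sums $y-a_i$ and column sums $\ell_k$. Cut each entry into $\lfloor\pi_{ik}\rfloor$ equal *short* jobs. The entries tend to infinity with $P$, so for large $P$ all short jobs have sizes in $[1,\Delta)$.

Lay the jobs of row $i$ end to end in $[t+a_i,t+y]$, and release each at its starting time in this layout. Also release $Km+m-1$ *long* jobs of size $\Delta$ at time $t$, where $K$ is an integer with $K\Delta\ge y$.

Whenever machines become available in $[t,t+y)$, exactly as many short jobs are released. SPT therefore follows the layout, and all machines finish it at $t+y$. SPT then runs $K$ full rounds of long jobs, followed by a last round on $m-1$ machines that ends at $t+y+(K+1)\Delta$.

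An offline schedule first runs $K$ long jobs on each machine from time $t$. By then all short jobs are released. It next runs column $k$ on machine $k$, and one more long job on each machine $k\ge2$. All its machines finish at
$$t'=t+(K+1)\Delta+(P-\Delta)/m.$$
The last round of SPT ends at $t'+c'$ and starts at $t'+c'-\Delta<t'$. So the new instance has lag $c'$ at time $t'$. ∎

**Proposition 3.** *For $m\ge1$ and $\Delta>1$, the competitive ratio of SPT is at least $R_\alpha(m,\Delta)$.*

*Proof.* Take an instance with lag $c<\Delta$ at time $t$. For $m=1$, the empty instance serves for every $c$. Add $m$ unit jobs at each time $t+\varepsilon+i$, for $0\le i<N$. Below, $O(1)$ hides terms independent of $N$.

Suppose machine $i$ is unavailable to these jobs before $t+a_i$ and runs $n_i$ of them. Let $\bar a$ be the mean of the $a_i$. Measured from $t$, their completion times sum to at least
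$$\sum_i\Big(n_ia_i+\frac{n_i(n_i+1)}2\Big)\ge\frac m2(N+\bar a)^2-\frac12\sum_ia_i^2+\frac{mN}2.$$
Their release dates sum to $mN\varepsilon+mN(N-1)/2$. So they cost at least $mN(1+\bar a-\varepsilon)-O(1)$.

*First family.* With no further jobs, SPT has $\bar a=\mu c$. The offline schedule starts every added job at its release and costs $mN+O(1)$.

*Second family.* Release one more job of size $\Delta$ at time $t$. SPT starts it at once, so $\bar a\ge c$. The offline schedule runs it last and costs $mN+N\Delta^{-\alpha}+O(1)$.

Let $N\to\infty$, then $\varepsilon\to0$ and $c\to\Delta$. The two families give the two terms of $R_\alpha$. ∎

**Theorem 2.** *Let $m\ge1$, $\Delta>1$ and $0\le\alpha\le1$. For processing times in $[1,\Delta]$, the competitive ratio of SPT for $\sum F_j/p_j^\alpha$ on $m$ identical machines is exactly $R_\alpha(m,\Delta)$. The upper bound also holds against schedules with preemption and migration.*

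*Proof.* By Proposition 3, only the upper bound remains. If both coefficients in Proposition 2 are at most $\lambda$, then $\sum w_jF_j\le(1+\lambda)\sum w_jF_j^*$.

If $1/\delta-1\le\mu\Delta$, then $\eta=1$ is admissible and gives $\lambda=\mu\Delta$.

Otherwise, the first coefficient is the larger at $\eta=0$ and the smaller at $\eta=1$. So for some $\eta\in(0,1)$ they have a common value $\lambda$. The first coefficient never exceeds $\Delta$, so this $\eta$ is admissible. Since $\eta(1-\delta)=\lambda\delta$,
$$\lambda=\mu\Delta+\frac\Delta m(1-\delta-\lambda\delta)=\Delta-\frac{\Delta^{-\alpha}}m(1+\lambda).$$
Hence $1+\lambda=m(\Delta+1)/(m+\Delta^{-\alpha})$. ∎

**Corollary 2.** *Against any schedule, with or without preemption and migration, SPT satisfies*
$$\sum_js_j\le\sum_js_j^*+n\Big(\Delta-\frac1{m\Delta}\Big),\qquad\sum_jF_j\le\sum_jF_j^*+n\Delta-\frac{p(J)}m.$$
*For every $m\ge1$ and $\Delta>1$, neither additive term can be multiplied by a constant smaller than $1$.*

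*Proof.* The first bound is Proposition 2 with $\alpha=1$ and $\eta=0$.

For the second, (8) with $\alpha=\eta=0$ gives $\sum d_j\le(n\Delta-p(J))/m$. Put $\Psi_1(q)=(\Delta-q)/2\ge0$ and $\Psi_0=0$. Checking the two values of $\chi$ shows that
$$\chi(\Delta-q)+p/2-\Delta\le\Psi_\chi(q)-\Psi_1(|p-q|).$$
These bounds telescope as in Lemma 5. So the sums over $k$ in (6) contribute at most $\mu\Delta n$ in total, which proves the bound.

In the second family of Proposition 3, the excess per job approaches $\Delta-\Delta^{-\alpha}/m$, and $p(J)/n$ approaches $1$. This proves tightness. ∎

## 5 Analysis for $Pm|r_j|\sum w_jF_j$

Now the weights $w_j>0$ are arbitrary and the reference schedule is non-preemptive. WSPT acts like SPT, but starts a waiting job with the largest $w_j/p_j$. Number the jobs in its starting order. Definition 1 and Observation 1 apply unchanged to the sets $H=\{j:w_j/p_j\ge z\}$.

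**Lemma 7.** *Add numbers $p_1,\dots,p_s\ge1$ to a vector $a\in\mathbb R^m$ one at a time, each to a currently smallest coordinate. Let $a'$ be the result. If $\ell$ is the load vector of any assignment of these numbers to the coordinates, then*
$$\tfrac12\|a'\|_2^2\le\tfrac12\|a+\ell\|_2^2+\sum_jp_j(p_j-1).$$

*Proof.* We treat each $p_j$ as one indivisible unit and $p_j-1$ units of divisible load. The exchange argument is in Appendix B. ∎

**Theorem 3.** *For every $m\ge1$ and $\Delta\ge1$, the competitive ratio of non-preemptive WSPT for weighted flow time, with processing times in $[1,\Delta]$, is exactly $\Delta+1$.*

*Proof.* Let $G$ be a run of $H$ with first job $f$. Put $t_0=S_f$ if $f$ is fresh, and $t_0=S_{f-1}$ otherwise. No job of $G$ is released before $t_0$. Let $a_i\in[0,\Delta]$ be the work remaining at $t_0$ on machine $i$ from jobs numbered below $f$.

By Observation 1(a), WSPT appends each job of $G$, without a gap, to a machine of smallest load, starting from the loads $a$. Let $a'$ be the final loads, and let $\ell$ be the loads of $G$ in the reference schedule. Then
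$$\sum_{j\in G}p_j\Big(C_j-t_0-\frac{p_j}2\Big)=\frac{\|a'\|_2^2-\|a\|_2^2}2,\qquad\sum_{j\in G}p_j\Big(C_j^*-t_0-\frac{p_j}2\Big)\ge\frac{\|\ell\|_2^2}2.$$
Since $\langle a,\ell\rangle\le\Delta p(G)$, Lemma 7 gives
$$\sum_{j\in G}p_j(C_j-C_j^*)\le\sum_{j\in G}p_j(\Delta+p_j-1).$$
Sum over the runs and integrate over $z>0$. This yields
$$\sum_jw_j(F_j-F_j^*)\le\sum_jw_j(\Delta+p_j-1)\le\Delta\sum_jw_jp_j\le\Delta\sum_jw_jF_j^*.$$

For the lower bound, release $m$ jobs of size $\Delta$ and weight $\varepsilon$ at time $0$, and one unit job of weight $1$ at time $\varepsilon$. WSPT pays at least $\Delta+1-\varepsilon$, while the optimum is $1+O(\varepsilon)$. ∎

## 6 Concluding remarks

The two terms of $R_\alpha$ correspond to two losses. In the first, SPT carries a backlog of almost $(m-1)\Delta$ that the optimum avoids. In the second, it also runs a long job that the optimum postpones. The second term is the larger exactly when $\Delta^{1+\alpha}>1+\frac{m-1}m\Delta$. For flow time this threshold is $\Delta=m$. For stretch it increases to the golden ratio as $m\to\infty$.

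Our instances for $m\ge2$ are specific to SPT, and we do not claim that SPT is an optimal online algorithm there. The best ratio achievable online as $\Delta$ decreases to $1$ is not determined here.

## A Proof of Lemma 4

Since $\theta>0$, we have $\Phi_1(|y|)\le\Phi_1(y)$ for all real $y$. It therefore suffices to prove $B(q)\le A(q)$, where
$$A(q)=\Phi_1(q)-\Phi_1(p-q)=(2q-p)\Big(\frac{p-1}\Delta-\frac12\Big),$$
$$B(q)=\kappa_\chi(p,q)+\Phi_1(q)-\Phi_\chi(q).$$
The function $A$ is affine. The function $B$ is convex, because $\Phi_1(q)-\Phi_0(q)=((\theta-q)^+)^2/\Delta$. So we need only check the two endpoints. Put $v=p^{1-\alpha}\in[1,p]$.

**Case $q=0$.** Here $A(0)=p/2-p(p-1)/\Delta\ge1-p/2$. If $\chi=1$, then $p^{-\alpha}\Delta\ge1$ gives
$$B(0)=v/2-p^{-\alpha}\Delta(p-1)\le1-p/2.$$
If $\chi=0$, then $\theta^2/\Delta=\frac\Delta{16}+\frac14+\frac1{4\Delta}\le\frac{\Delta+1}2$ gives
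$$B(0)=-\big(\Delta-\tfrac12\big)v+\theta^2/\Delta\le1-\Delta/2\le1-p/2.$$

**Case $q=\Delta$.** We first show that
$$\eta(p^2-v)\le3(p-1)+\Delta(v-1).\tag{9}$$
If $\Delta\le2$, the left side is at most $p^2-1\le3(p-1)$. If $\Delta>2$, convexity of $z^{1+\alpha}$ and admissibility give
$$\eta(p^2-v)=\eta v(p^{1+\alpha}-1)\le\Delta v\,\frac{p-1}{\Delta-1}\le\Delta(v-1)+2(p-1).$$
This proves (9).

Since $\theta\le\Delta$, we have $\Phi_0(\Delta)=\Phi_1(\Delta)$. For both values of $\chi$, inequality (9) and $\Delta/2\le\Delta-\frac12$ give
$$B(\Delta)=-\big(\Delta-\tfrac12\big)v+\tfrac\eta2(p^2-v)\le\tfrac12-\Delta+\tfrac32(p-1).$$
On the other side,
$$A(\Delta)=\big(2-\tfrac p\Delta\big)(p-1)-\Delta+\tfrac p2\ge\tfrac12-\Delta+\tfrac32(p-1).\qquad∎$$

## B Proof of Lemma 7

Let $Q(a;s,E)$ be the minimum of $\frac12\|a+\nu+y\|_2^2$ over all $\nu\in\mathbb Z_{\ge0}^m$ with sum $s$ and all $y\in\mathbb R_{\ge0}^m$ with sum $E$. Then
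$$Q\Big(a;s,\sum_j(p_j-1)\Big)\le\tfrac12\|a+\ell\|_2^2,\qquad Q(a';0,0)=\tfrac12\|a'\|_2^2.$$
Let $\mathbf e_1$ be the first unit vector. We show that if $a_1=\min_ia_i$, $s\ge1$ and $0\le\beta\le E$, then
$$Q\big(a+(1+\beta)\mathbf e_1;\,s-1,\,E-\beta\big)\le Q(a;s,E)+\beta+\beta^2.\tag{10}$$
Applying (10) to each number in turn, with $\beta=p_j-1$, proves the lemma.

Take a minimizer $(\nu,y)$ for $Q(a;s,E)$. Exchanging the added loads of two coordinates so that the smaller $a_i$ receives the larger load does not increase the norm. We may thus assume that $\nu_1+y_1$ is the largest added load, and so at least $1$. If $\nu_1=0$, exchange one unit of $y_1$ for one unit of some $\nu_i\ge1$, which changes no load. Hence we may assume $\nu_1\ge1$.

Put $z=a+\nu+y$. Moving one unit of $\nu$ from coordinate $1$ to another coordinate cannot decrease the objective. Therefore $z_1-z_i\le1$ for all $i$.

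Choose a vector $y'$ with $0\le y'\le y$ and sum $\beta$. The pair $(\nu-\mathbf e_1,\,y-y')$ is feasible for the left side of (10), and its load vector is $z+\beta\mathbf e_1-y'$. Its objective exceeds $\frac12\|z\|_2^2$ by
$$\sum_iy_i'(z_1-z_i)+\tfrac12\|\beta\mathbf e_1-y'\|_2^2\le\beta+\beta^2.\qquad∎$$
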